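# Feasible and Infeasible Complementarity Problems with the Same Homogeneous Path

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this article, we ask whether the path of the homogeneous model determines the feasibility of a monotone mixed complementarity problem (MCP) over a symmetric cone. The model is that of Lin and Yoshise [8], which extends [1, 14]. Its path carries two scalars $\tau$ and $\kappa$, whose limits reveal solvability and strong infeasibility. All remaining problems, feasible or not, have $\tau,\kappa\to0$ and are listed in [8] as "other cases". One might hope that the whole path separates them even though its end does not. For the path from the standard starting point, we show the following.

- **(a)** Among monotone linear complementarity problems (LCPs) over a fixed symmetric cone, the path determines feasibility if and only if the cone is polyhedral. In dimension seven, a single curve is the path of monotone LCPs with every complementarity gap in $[0,\infty]$.
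- **(b)** Take *any* feasible but unsolvable problem satisfying the standing Assumption 3.1, and write its path twice. The resulting curve is the path of both a feasible and a weakly infeasible problem. Under a rank condition, their Nesterov–Todd iterates also coincide.
- **(c)** For every affine problem satisfying that assumption, we determine exactly when the doubled path belongs to a feasible problem and when it belongs to an infeasible one. These competing problems may be nonlinear.
- **(d)** Every linear program over a symmetric cone with a finite duality gap (possibly zero) and no complementary pair yields two standard-form programs that differ in one equation and have the same path. One is primal and dual feasible, and the other is weakly infeasible.

The closest earlier work is by de Klerk, Roos and Terlaky [5] and by Luo, Sturm and Zhang [9]. They studied the case $\tau,\kappa\to0$ for linear conic programs and drew partial conclusions from the ratio of the two scalars. Later work uses the end of the path for facial reduction and then solves new problems [11], or studies what other interior-point sequences reveal [7, 13]. The recent path of [4] also leaves $\tau=\kappa=0$ unclassified. To our knowledge, problems with identical homogeneous paths and different feasibility status have not been exhibited before.

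The proof of (b) uses the familiar fact that central paths respect symmetries (see, e.g., [12]). Our symmetry exchanges $\tau$ with an ordinary variable, so it need not respect feasibility.

## 2 MCPs and their gaps

Let $V$ be a Euclidean Jordan algebra with identity $e$, scalar product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $K$ (see [6]). A continuous map $\psi=(\psi_1,\psi_2):K\times\Re^m\to V\times\Re^m$ defines the problem

$$
\text{Find }(x,y,z)\in K\times K\times\Re^m\quad\text{s.t.}\quad F(x,y,z):=(y-\psi_1(x,z),\,\psi_2(x,z))=0,\quad x\circ y=0 .
$$

It is an *LCP* if $m=0$ and $\psi$ is affine. We call the problem, or the map $\psi$,

- *feasible* if $F$ has a zero in $K\times K\times\Re^m$;
- *strongly infeasible* if $\|F\|$ is bounded away from zero on that set;
- *weakly infeasible* if it is neither.

By continuity, this notion of feasibility agrees with the one in [8]. The *gap* is

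$$
\gamma(\psi):=\inf\{\langle x,y\rangle:\ (x,y,z)\in K\times K\times\Re^m,\ F(x,y,z)=0\}\in[0,\infty].
$$

The problem is feasible iff $\gamma(\psi)<\infty$. It is solvable iff the infimum is zero and attained.

## 3 The homogeneous model and a doubled problem

Put $V_{\rm H}=V\times\Re$, $K_{\rm H}=K\times\Re_+$, $e_{\rm H}=(e,1)$, $x_{\rm H}=(x,\tau)$ and $y_{\rm H}=(y,\kappa)$. For $p=(x_{\rm H},z)$ with $x\in K$ and $\tau>0$, write $W=(x,z)/\tau$. Define $\psi_{\rm H}=(\psi_{\rm H1},\psi_{\rm H2})$ and $F_{\rm H}$ by

$$
\psi_{\rm H1}(p)=\big(\tau\psi_1(W),\,-\tau\langle\psi(W),W\rangle\big),\qquad \psi_{\rm H2}(p)=\tau\psi_2(W),
$$

$$
F_{\rm H}(x_{\rm H},y_{\rm H},z)=\big(y_{\rm H}-\psi_{\rm H1}(p),\,\psi_{\rm H2}(p)\big).
$$

Then $\langle\psi_{\rm H}(p),p'\rangle=\tau\tau'\langle\psi(W),W'-W\rangle$. Hence $\langle\psi_{\rm H}(p),p\rangle=0$ and

$$
\langle\psi_{\rm H}(p)-\psi_{\rm H}(p'),p-p'\rangle=-\langle\psi_{\rm H}(p),p'\rangle-\langle\psi_{\rm H}(p'),p\rangle=\tau\tau'\langle\psi(W)-\psi(W'),W-W'\rangle .\tag{1}
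$$

We call $\psi$ *admissible* if it satisfies the following.

**Assumption 3.1**

1. *$\psi$ is continuously differentiable and monotone on $K\times\Re^m$.*
2. *$\psi$ is $z$-injective: $\psi(x,z)=\psi(x,z')$ implies $z=z'$.*
3. *$F_{\rm H}$ is $z$-bounded: along any sequence in $\operatorname{int}K_{\rm H}\times\operatorname{int}K_{\rm H}\times\Re^m$ on which $x_{\rm H}$, $y_{\rm H}$ and $F_{\rm H}$ are bounded, $z$ is bounded.*

Conditions 2 and 3 are void if $m=0$, and condition 2 implies condition 3 if $\psi$ is affine.

We use one result from [8, Theorem 4.2(i) and Proposition 4.3]. For admissible $\psi$ and every $t\in(0,1]$, the system

$$
x_{\rm H},y_{\rm H}\in\operatorname{int}K_{\rm H},\qquad x_{\rm H}\circ y_{\rm H}=te_{\rm H},\qquad F_{\rm H}(x_{\rm H},y_{\rm H},z)=tF_{\rm H}(e_{\rm H},e_{\rm H},0)\tag{2}
$$

has a solution, and these solutions form a bounded set.

The solution for each $t$ is unique. Indeed, by (1), two solutions satisfy $\langle x_{\rm H}-x'_{\rm H},\,tx_{\rm H}^{-1}-t(x'_{\rm H})^{-1}\rangle\ge0$. Strict convexity of $-\log\det$ gives $x_{\rm H}=x'_{\rm H}$, and then $y_{\rm H}=y'_{\rm H}$ and $z=z'$.

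The parametrized curve $P(t)=(x_{\rm H}(t),y_{\rm H}(t),z(t))$ is *the path* of $\psi$. With $d:=(e_{\rm H},0)-\psi_{\rm H}(e_{\rm H},0)$, it satisfies

$$
\psi_{\rm H}(p(t))=(y_{\rm H}(t),0)-td,\qquad F(x/\tau,y/\tau,z/\tau)=\kappa F(e,e,0).\tag{3}
$$

Along the path, (2) involves $\psi$ only at the points $W(t)$. This gives our first lemma.

**Lemma 3.2** *If $\psi$ and $\tilde\psi$ are admissible and agree at all points $W(t)$, $t\in(0,1]$, of the path of $\psi$, then they have the same path.*

The next lemma collects the known kinds of conclusion [5, 8, 9]. We include its short proof in the present setting.

**Lemma 3.3** *Let $\psi$ be admissible, and let $t\downarrow0$.*

**(i)** *$\psi$ is unsolvable iff $\tau(t)\to0$.*

**(ii)** *If $\psi$ is feasible, then $\kappa/\tau$ is bounded and $\kappa(t)\to0$.*

**(iii)** *$\psi$ is not strongly infeasible iff $\kappa(t)\to0$.*

*Proof.* Fix $(x^\circ,y^\circ,z^\circ)\in K\times K\times\Re^m$. Put $p^\circ=((x^\circ,1),z^\circ)$ and $g=\langle\psi(x^\circ,z^\circ),(x^\circ,z^\circ)\rangle$. By (1) and (3),

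$$
0\ge\langle y,x^\circ\rangle+\kappa-t\langle d,p^\circ\rangle+\langle\psi(x^\circ,z^\circ),(x,z)\rangle-g\tau .
$$

We have $\langle y,x^\circ\rangle\ge0$ and $\langle y^\circ,x\rangle\ge0$. So, with $C=\langle d,p^\circ\rangle$ and $B=\sup_t\|(x(t),z(t))\|$,

$$
\kappa\le g\tau+Ct+B\,\|F(x^\circ,y^\circ,z^\circ)\|.\tag{4}
$$

At a feasible point, (4) and $t=\tau\kappa$ give $\kappa/\tau\le g+C\kappa$. Thus $\kappa/\tau$ is bounded and $\kappa^2=t\kappa/\tau\to0$. This proves (ii).

At a solution, $g=0$ and (4) gives $C\tau\ge1$. Conversely, an accumulation point of the path with $\tau>0$ yields a solution after division by $\tau$. This proves (i).

If $\kappa\to0$, then $\psi$ is not strongly infeasible by (3). For the converse, the solvable case follows from (ii). Otherwise $\tau\to0$, and (4) gives $\limsup\kappa\le B\inf\|F\|=0$. ∎

We now introduce the doubled problem. Its cone is $\hat K=K\times K\times\Re_+$, with variables $(x',x'',\rho)$. We identify $\hat K_{\rm H}$ with $K_{\rm H}\times K_{\rm H}$ by grouping the variables as $u'=(x',\tau)$ and $u''=(x'',\rho)$. The *double* of a point $(x_{\rm H},y_{\rm H},z)$ is $((x_{\rm H},x_{\rm H}),(y_{\rm H},y_{\rm H}),z)$. Let $\hat P(t)$ be the double of $P(t)$. Note that $\hat P$ and $P$ have the same functions $\tau$ and $\kappa$.

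Write $\psi_{\rm H1}=(h,k)\in V\times\Re$. For $\lambda\ge0$, define $\psi^\lambda$ on $\hat K\times\Re^m$ by

$$
\psi^\lambda_1(x',x'',\rho,z)=\big(h,\ h,\ k+\lambda(\bar\rho-1)\big),\qquad\psi_2^\lambda(x',x'',\rho,z)=2\psi_{\rm H2},
$$

where $h$, $k$ and $\psi_{\rm H2}$ are evaluated at $((\bar x,\bar\rho),z)$ with

$$
\bar x=\tfrac12(x'+x''),\qquad\bar\rho=\tfrac12(1+\rho)\ge\tfrac12 .
$$

If $\psi$ is affine with skew-symmetric linear part, then $\psi^\lambda$ is affine.

## 4 Main results

The first theorem answers our question for LCPs.

**Theorem 4.1**

**(i)** *If $K$ is polyhedral, two monotone LCPs over $K$ with the same path are both feasible or both infeasible. If $K$ is not polyhedral, there are two monotone LCPs over $K$ with the same path, one weakly infeasible and the other feasible with gap zero.*

**(ii)** *Let $K=S^2_+\times S^2_+\times\Re_+$, where $S^2_+$ is the cone of $2\times2$ positive semidefinite matrices. There is one curve that is, for every $\gamma\in[0,\infty]$, the path of a monotone LCP over $K$ with gap $\gamma$.*

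The next two theorems show that the ambiguity is not confined to special curves.

**Theorem 4.2** *Let $\psi$ be admissible, with path $P$ and gap $\gamma$.*

**(i)** *For every $\lambda\ge0$, the map $\psi^\lambda$ is admissible and its path is $\hat P$.*

**(ii)** *If $\psi$ is unsolvable, then*

$$
\gamma(\psi^\lambda)=\begin{cases}\dfrac{2\gamma}{(1-\gamma/\lambda)^2}&\text{if }\lambda>\gamma,\\[2mm] \infty&\text{if }\lambda\le\gamma.\end{cases}
$$

*If, in addition, $\psi$ is not strongly infeasible, then $\psi^\lambda$ is weakly infeasible for $\lambda\le\gamma$.*

**Theorem 4.3** *Let $\psi$ be admissible, with path $P$.*

**(i)** *$\hat P$ is the path of an infeasible admissible problem iff $\tau(t)\to0$.*

**(ii)** *Suppose that $\psi$ is affine or feasible. Then $\hat P$ is the path of a feasible admissible problem iff $\kappa/\tau$ is bounded.*

Lemma 3.3 gives Table 1. Its two middle rows make up the "other cases" of [8].

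**Table 1**

| Behavior as $t\downarrow0$ | Status |
|---|---|
| $\tau\not\to0$ | solvable |
| $\tau\to0$, $\kappa/\tau$ bounded | feasible but unsolvable, or weakly infeasible |
| $\kappa\to0$, $\kappa/\tau$ unbounded | weakly infeasible |
| $\kappa\not\to0$ | strongly infeasible |

Theorem 4.3 shows that the second row cannot be split, in the following sense. Consider a test that reads only the functions $\tau(\cdot)$ and $\kappa(\cdot)$, exactly and on all of $(0,1]$, and never gives a wrong answer on an admissible problem. Such a test certifies feasibility for no problem in the second row. It certifies infeasibility for no affine problem in that row.

Iterates off the path share the ambiguity. Consider the Nesterov–Todd system

$$
DF_{\rm H}\,(\Delta x_{\rm H},\Delta y_{\rm H},\Delta z)=-\eta F_{\rm H},\qquad\Delta x_{\rm H}+G\Delta y_{\rm H}=\sigma\mu\,y_{\rm H}^{-1}-x_{\rm H}.\tag{5}
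$$

Here $\eta$ and $\sigma$ are parameters, $\mu=\langle x_{\rm H},y_{\rm H}\rangle/\langle e_{\rm H},e_{\rm H}\rangle$, and $G$ is the quadratic representation of the unique interior point for which $Gy_{\rm H}=x_{\rm H}$.

**Proposition 4.4** *Let $\psi$ be admissible with $\partial\psi/\partial z$ everywhere injective, which is automatic if $m=0$ or $\psi$ is affine. Start $\psi$ and $\psi^\lambda$ at their standard starting points, and take steps (5) with the same parameters and step sizes. As long as the iterates for $\psi$ are interior, the iterates for $\psi^\lambda$ are their doubles. In particular, they do not depend on $\lambda$.*

Finally, consider a conic program in standard form,

$$
\text{Min }\langle c,x\rangle\quad\text{s.t.}\quad Ax=b,\ x\in K,\tag{6}
$$

with $A$ surjective. Its MCP is given by the admissible map $\psi(x,z)=(c-A^*z,\,Ax-b)$, and (2) is the usual homogeneous self-dual path. The MCP is feasible iff (6) and its dual are feasible, in which case $\gamma(\psi)$ is the duality gap.

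Let $L=\ker A$, let $\bar b\in L^\perp$ solve $A\bar b=b$, and let $\bar c$ be the projection of $c$ onto $L$. For $i=1,2$, define

$$
(\mathrm{CP}_i)\qquad
\begin{aligned}
&\text{Min}&&\langle\bar c,u\rangle+\langle\bar b,v\rangle+\theta\\
&\text{s.t.}&&u\in\bar b+L,\quad v\in\bar c+L^\perp,\quad(\mathrm E_i),\quad(u,v,\theta,\xi_1,\xi_2)\in K\times K\times\Re^3_+,
\end{aligned}
$$

where

$$
(\mathrm E_1):\ \xi_1-\xi_2=0,\qquad\qquad(\mathrm E_2):\ \langle\bar c,u\rangle+\langle\bar b,v\rangle+\theta=0 .
$$

The first two constraints are written as the same independent linear equations in both programs.

**Theorem 4.5** *The programs $(\mathrm{CP}_1)$ and $(\mathrm{CP}_2)$ have the same path, whose functions $\tau$ and $\kappa$ are those of (6). Suppose that (6) and its dual are feasible, with duality gap $\gamma\ge0$, but have no complementary pair. Then $(\mathrm{CP}_1)$ and its dual are feasible with duality gap $2\gamma$, whereas the constraints of $(\mathrm{CP}_2)$ are weakly infeasible.*

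We add three remarks on scope.

- Linearity is needed in the polyhedral half of Theorem 4.1(i). Megiddo [10] found a feasible but unsolvable monotone problem over an orthant, and Theorem 4.2 applies to it.
- We do not claim that every undoubled path in the second row is ambiguous. If $\psi(W)=MW+q$, then (2) gives $M(x-te,z)+(\tau-t)q=(y-te,0)$. So the path determines $\psi$ among affine maps whenever the vectors $(x-te,z,\tau-t)$ span the whole space.
- We have not proved the "if" part of Theorem 4.3(ii) for maps that are both nonlinear and infeasible.

## 5 Proofs

### Proof of Theorem 4.1

**(i)** Take the Peirce decomposition of $V$ with respect to a Jordan frame [6, Chapter IV]. If all off-diagonal spaces vanish, $K$ is an orthant. There a feasible monotone LCP is solvable [3, Theorem 3.1.2], so the path determines feasibility by Lemma 3.3(i).

Otherwise, choose members $c_1,c_2$ of the frame and a unit vector $c_3$ in their off-diagonal space. Then $c_3\circ c_3=(c_1+c_2)/2$. Write $x_i=\langle x,c_i\rangle$ for $i=1,2,3$, and put $c_0=e-c_1-c_2$. The span $U$ of $c_1,c_2,c_3$ is a subalgebra with $c_0\circ U=0$. It is isomorphic to $S^2$ through

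$$
x\mapsto\begin{pmatrix}x_1&x_3/\sqrt2\\x_3/\sqrt2&x_2\end{pmatrix}.
$$

In particular, $K$ is not polyhedral. Since $K\cap U$ is self-dual in $U$, the orthogonal projection onto $U$ maps $K$ into $K\cap U$. Thus

$$
x\in K\ \Longrightarrow\ x_1\ge0,\quad x_2\ge0,\quad2x_1x_2\ge x_3^2,\tag{7}
$$

and the converse holds for $x\in U$.

Let $Jx=2x_3c_2-2x_2c_3$ and $\varphi(x)=2x_2+x_3-2$. For $\lambda\ge0$, define

$$
\chi_\lambda(x)=Jx-c_2+\lambda\,\varphi(x)\,(2c_2+c_3).
$$

This affine map is monotone, because $J$ is skew-symmetric and the last term is the gradient of $\lambda\varphi^2/2$.

*The path.* With $s=t^{1/3}$, put $\tau=s$, $\kappa=s^2$ and

$$
\begin{aligned}
x&=\big(1+2(1-s)^2\big)c_1+s^2c_2+2s(1-s)c_3+c_0,\\
y&=s^3c_1+s\big(1+2(1-s)^2\big)c_2-2s^2(1-s)c_3+tc_0 .
\end{aligned}\tag{8}
$$

The $U$-part of $x$ is positive definite with determinant $s^2$, and the $U$-part of $y$ is $s$ times its adjugate. Hence $x_{\rm H}$ and $y_{\rm H}$ are interior, $x_{\rm H}\circ y_{\rm H}=te_{\rm H}$, and both equal $e_{\rm H}$ at $t=1$. Substitution gives

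$$
y-Jx+\tau c_2=t\,(c_0+c_1+2c_2+2c_3),\qquad\kappa+\langle\chi_0(x/\tau),x\rangle=\kappa-x_2=0 .
$$

So (8) is the path of $\chi_0$. Moreover $\tau\varphi(x/\tau)=2s^2+2s(1-s)-2s=0$. By Lemma 3.2, (8) is the path of every $\chi_\lambda$.

*The map $\chi_0$ is weakly infeasible.* Suppose that $x\in K$ and $y=\chi_0(x)\in K$. Since $y_1=0$, (7) gives $y_3=-2x_2=0$. Applying (7) to $x$ gives $x_3=0$, so $y_2=-1$, a contradiction. The infeasibility is weak because $\kappa\to0$.

*The map $\chi_1$ has gap zero.* For $\varepsilon>0$, let $x^\varepsilon=(2/\varepsilon)c_1+\varepsilon c_2+2c_3\in K$. Then $\varphi(x^\varepsilon)=2\varepsilon$ and

$$
\chi_1(x^\varepsilon)=(3+4\varepsilon)c_2\in K,\qquad\langle x^\varepsilon,\chi_1(x^\varepsilon)\rangle=\varepsilon(3+4\varepsilon)\to0\quad(\varepsilon\downarrow0).
$$

**(ii)** Use the maps above with $V=S^2$. On $S^2_+\times S^2_+\times\Re_+$, define

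$$
\Phi_\lambda(x',x'',\rho)=\big(\chi_\lambda(x'),\ Jx''-\rho c_2,\ x''_2\big).
$$

The last two components form the skew-symmetric linear map $(\chi_0)_{\rm H}(u'')$. So $\Phi_\lambda$ is monotone, and its homogenization is $\big((\chi_\lambda)_{\rm H}(u'),(\chi_0)_{\rm H}(u'')\big)$. Its path is therefore the double of (8). The map $\Phi_0$ is infeasible, and the points $(x^\varepsilon,0,0)$ show that $\gamma(\Phi_1)=0$.

For $a>0$, let $f=a(\rho-1)+x''_2-x'_2$, and consider the monotone affine map $\Phi_1+(2/a)f\nabla f$. The function $f$ vanishes when $x'=x''$ and $\rho=1$, so this map has the same path by Lemma 3.2. Its components are

$$
y'=\chi_1(x')-\tfrac{2f}{a}c_2,\qquad y''=\big(2x_3''-\rho+\tfrac{2f}a\big)c_2-2x_2''c_3,\qquad y_\rho=x_2''+2f .
$$

At a feasible point, (7) gives $x_2''=x_3''=0$ as before, and then $2f/a\ge\rho$. This means $\rho\ge2+2x_2'/a\ge2$. It also gives $\rho y_\rho\ge a\rho^2\ge4a$, so the gap is at least $4a$.

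Conversely, take $x'=x^\varepsilon$, $x''=0$ and $\rho=2+2\varepsilon/a$. Then $2f/a=\rho$, so $y'=(3+4\varepsilon-\rho)c_2$, $y''=0$ and $y_\rho=a\rho$. This point is feasible for small $\varepsilon$, and its scalar product tends to $4a$. The gap is thus $4a$, an arbitrary positive number. ∎

### Proof of Theorem 4.2

**(i)** The map $\psi^\lambda$ is continuously differentiable because $\bar\rho\ge1/2$. For the increments between two points, we have

$$
\langle\Delta\psi^\lambda,\Delta(x',x'',\rho,z)\rangle=2\langle\Delta\psi_{\rm H},\Delta(\bar x,\bar\rho,z)\rangle+\tfrac\lambda2(\Delta\rho)^2\ge0
$$

by (1). So $\psi^\lambda$ is monotone. It is $z$-injective because its value determines $\psi(\bar x/\bar\rho,z/\bar\rho)$ for given $(x',x'',\rho)$.

With $\bar u=(u'+u'')/2$, its homogenization is

$$
\psi^\lambda_{\rm H}(u',u'',z)=\big(\psi_{\rm H1}(\bar u,z),\ \psi_{\rm H1}(\bar u,z),\ 2\psi_{\rm H2}(\bar u,z)\big)+\frac{\lambda(\rho-\tau)}2\big((0,-\rho/\tau),\ (0,1),\ 0\big).\tag{9}
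$$

Indeed, the right side is positively homogeneous of degree one and is orthogonal to $(u',u'',z)$. At $\tau=1$, its components other than the $\tau$-component are those of $\psi^\lambda$. These three properties determine the homogenization.

Suppose that the cone variables and $F^\lambda_{\rm H}$ are bounded along a sequence. The second and third blocks of (9) show that $\psi_{\rm H}(\bar u,z)$ is bounded. Hence $F_{\rm H}(\bar u,e_{\rm H},z)$ is bounded, and so is $z$. Thus $\psi^\lambda$ is admissible.

The last term of (9) vanishes when $u'=u''$. Consequently,

$$
F_{\rm H}=(r_1,r_2)\text{ at a point}\quad\Longrightarrow\quad F^\lambda_{\rm H}=(r_1,r_1,2r_2)\text{ at its double}.\tag{10}
$$

The Jordan product acts blockwise, and the double of the standard starting point is the standard starting point. So $\hat P$ solves (2) for $\psi^\lambda$.

**(ii)** Given $(x',x'',\rho,z)\in\hat K\times\Re^m$, put

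$$
X=\bar x/\bar\rho,\qquad Z=z/\bar\rho,\qquad Y=\psi_1(X,Z),\qquad g=\langle X,Y\rangle .
$$

By the definition of $\psi^\lambda$, the given point is feasible iff $(X,Y,Z)$ is feasible for $\psi$ and

$$
\zeta:=\lambda(\bar\rho-1)-\bar\rho g\ge0 .
$$

Its scalar product is then $2\bar\rho^2g+\rho\zeta$.

Since $\psi$ is unsolvable, every feasible $(X,Y,Z)$ has $g>0$. So $\zeta\ge0$ holds iff $g<\lambda$ and $\bar\rho\ge(1-g/\lambda)^{-1}$. Every such choice of $(X,Y,Z)$ and $\bar\rho$ is realized by $x'=x''=\bar\rho X$, $z=\bar\rho Z$ and $\rho=2\bar\rho-1$.

For fixed $g<\lambda$, the least scalar product is therefore $2g(1-g/\lambda)^{-2}$. This is continuous and increasing in $g$. Feasible points with $g<\lambda$ exist iff $\gamma<\lambda$, which proves the formula. The last assertion follows from Lemma 3.3(iii), because $P$ and $\hat P$ have the same $\kappa$. ∎

### Proof of Theorem 4.3

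**(i)** If $\tau\to0$, then $\psi$ is unsolvable, and $\psi^0$ is infeasible by Theorem 4.2. If $\tau\not\to0$, every admissible problem with path $\hat P$ is solvable by Lemma 3.3(i).

**(ii)** Necessity is Lemma 3.3(ii). If $\psi$ is solvable, so is $\psi^0$, by Lemma 3.3(i). If $\psi$ is feasible but unsolvable, take $\psi^\lambda$ with $\lambda>\gamma(\psi)$. It remains to treat an affine map $\psi(W)=MW+q$, $q=(q_1,q_2)$, whose path satisfies $\kappa/\tau\le R$ for some constant $R$.

*Step 1: $\langle q,W(t)\rangle$ is bounded.* Let $Q(W)=\langle MW,W\rangle\ge0$ and $N=\langle e_{\rm H},e_{\rm H}\rangle$. From (3) and $\langle\psi_{\rm H}(p),p\rangle=0$, we get $\langle d,p(t)\rangle=N$ for all $t$. Hence

$$
-\langle\psi_{\rm H}(p(t)),p(t')\rangle=tN-\langle y_{\rm H}(t),x_{\rm H}(t')\rangle\le tN .
$$

By (1) and $\tau(t)\ge\sqrt{t/R}$, it follows that

$$
Q\big(W(t)-W(t/2)\big)\le\frac{N(t+t/2)}{\tau(t)\,\tau(t/2)}\le3NR .
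$$

Since $\sqrt Q$ is a seminorm, $Q(W(2^{-j}))=O(j^2)$.

The path is the unique solution of a semialgebraic system, so $t\mapsto Q(W(t))$ is semialgebraic. Near $0$, such a function is either zero or asymptotic to a nonzero multiple of a rational power of $t$ (see [2]). The estimate above excludes negative powers, so $Q(W(t))$ is bounded near $0$. It is also bounded on each interval $[t_0,1]$, because $W=\kappa\,(x,z)/t$.

Let $d_\tau$ be the $\tau$-component of $d$. The $\tau$-component of (3) gives

$$
\langle q,W(t)\rangle=d_\tau\kappa-\kappa/\tau-Q(W(t)),
$$

and the right side is bounded.

*Step 2: a feasible problem with path $\hat P$.* Choose $C>0$ with $-4\langle q,W(t)\rangle\le C$ for all $t$. Let $\omega:\Re\to[0,1]$ be smooth and nondecreasing, with $\omega=0$ on $(-\infty,2C]$ and $\omega(3C)=1$. Put

$$
\ell(x',x'',\rho,z)=C\rho-2\langle q_1,x'+x''\rangle-4q_2^Tz,\qquad\tilde\psi=\psi^0+\omega(\ell)\nabla\ell .
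$$

The map $\tilde\psi$ is a sum of two smooth monotone maps. Suppose that it takes the same value at two points differing only in $z$. Then both summands have zero scalar product of increments, so $\Delta\omega(\ell)\,\Delta\ell=0$. Thus $\omega(\ell)$, and hence $\psi^0$, takes the same value at both points, and the points coincide.

For $z$-boundedness, consider the $x'$-block and the last block of $\tilde F_{\rm H}$. Up to a sign and a factor $2$, they are the two blocks of $M(0,z)$, plus terms that are bounded when the cone variables are. The map $z\mapsto M(0,z)$ is injective, so $\tilde F_{\rm H}$ is $z$-bounded. Hence $\tilde\psi$ is admissible.

At the points of $\hat P$ divided by $\tau$, we have $\ell=C-4\langle q,W(t)\rangle\le2C$. By Lemma 3.2, the path of $\tilde\psi$ is $\hat P$. At $(x',x'',\rho,z)=(0,0,3,0)$, we have $\ell=3C$ and

$$
\tilde\psi=(2q_1,2q_1,0;\,4q_2)+(-2q_1,-2q_1,C;\,-4q_2)=(0,0,C;\,0)\in\hat K\times\{0\}.
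$$

So $\tilde\psi$ is feasible. ∎

### Proof of Proposition 4.4

The square system (5) is nonsingular. To see this, take a solution with zero right side. Monotonicity of $\psi_{\rm H}$ and the first equation give $\langle\Delta x_{\rm H},\Delta y_{\rm H}\rangle\ge0$. Since $G$ is positive definite, the second equation gives $\Delta x_{\rm H}=\Delta y_{\rm H}=0$. Injectivity of $\partial\psi/\partial z$ then gives $\Delta z=0$. The same argument applies to $\psi^\lambda$, whose derivative in $z$ is also injective.

Doubling a point leaves $\mu$ unchanged and replaces $G$ by $G\oplus G$. By (10) and its derivative, the double of the direction for $\psi$ solves (5) for $\psi^\lambda$ at the doubled point. It is therefore the direction for $\psi^\lambda$, and induction completes the proof. ∎

### Proof of Theorem 4.5

Put $\tilde x=x-te$, $\tilde y=y-te$, $\tilde\tau=\tau-t$ and $\tilde\kappa=\kappa-t$. For the program (6), the equation for $F_{\rm H}$ in (2) reads

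$$
A\tilde x=\tilde\tau b,\qquad A^*z=\tilde\tau c-\tilde y,\qquad\tilde\kappa+\langle c,\tilde x\rangle-b^Tz=0 .\tag{11}
$$

Given the first two equations, we have

$$
\langle c,\tilde x\rangle-b^Tz=\langle c,\tilde x-\tilde\tau\bar b\rangle+\langle\bar b,\tilde y\rangle=\langle\bar c,\tilde x\rangle+\langle\bar b,\tilde y\rangle .
$$

So (11) holds for some $z$ iff

$$
\tilde x\in\tilde\tau\bar b+L,\qquad\tilde y\in\tilde\tau\bar c+L^\perp,\qquad\tilde\kappa+\langle\bar c,\tilde x\rangle+\langle\bar b,\tilde y\rangle=0 .\tag{12}
$$

Let $(\mathrm{CP}_0)$ be $(\mathrm{CP}_i)$ with $(\mathrm E_i)$ omitted. For it, the roles of $L$, $\bar b$ and $\bar c$ are played by $L\times L^\perp\times\Re^3$, $(\bar b,\bar c,0,0,0)$ and $(\bar c,\bar b,1,0,0)$.

From the path of (6), form the primal point $(x,y,\kappa,1,1)$ and the slack $(y,x,\tau,t,t)$, and keep $\tau$ and $\kappa$. The Jordan product of the point and the slack is $t$ times the identity. Subtracting $t$ times the identity from each gives

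$$
(\tilde x,\tilde y,\tilde\kappa,1-t,1-t)\qquad\text{and}\qquad(\tilde y,\tilde x,\tilde\tau,0,0).
$$

These vectors satisfy the two inclusions in (12) for $(\mathrm{CP}_0)$. The third condition becomes $2\big(\tilde\kappa+\langle\bar c,\tilde x\rangle+\langle\bar b,\tilde y\rangle\big)=0$, which holds. So we have found the path of $(\mathrm{CP}_0)$.

The first displayed vector satisfies $(\mathrm E_1)$ trivially, and it satisfies $(\mathrm E_2)$ by (12). Each of these equations has zero right side and is independent of the other constraints. After adding either one, (11) remains true with the new multiplier equal to zero. Thus $(\mathrm{CP}_1)$ and $(\mathrm{CP}_2)$ have the same path, including the multipliers.

The feasible points of $(\mathrm{CP}_1)$ are $(u,v,\theta,\xi,\xi)$ with $\theta,\xi\ge0$, and its feasible dual slacks are $(v',u',1,0,0)$. Here $(u,v)$ and $(u',v')$ range over the feasible primal–dual pairs of (6). Since $\langle u-u',v-v'\rangle=0$, the scalar product of such a point and such a slack is $\langle u,v\rangle+\langle u',v'\rangle+\theta$. Its infimum is $2\gamma$.

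For a feasible pair, $\langle u-\bar b,v-\bar c\rangle=0$ and $\langle\bar b,\bar c\rangle=0$ give $\langle\bar c,u\rangle+\langle\bar b,v\rangle=\langle u,v\rangle$. So $(\mathrm E_2)$ forces $\langle u,v\rangle=0$, which is impossible by hypothesis. Hence $(\mathrm{CP}_2)$ is infeasible. Finally, $\kappa\to0$ by Lemma 3.3(ii) applied to (6). By (3), the equations of $(\mathrm{CP}_2)$ can therefore be met in the cone with arbitrarily small residual. ∎
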